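# Characterizing Time-Dependent Parity Conditions through Step-Counter Determinacy of Games on Infinite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouyer, Randour and Vandenhove proved that, in zero-sum games on infinite graphs, finite chromatic memory suffices for both players exactly when the winning condition is ω-regular. We ask which conditions are gained when the players may also consult a step counter. We answer this for all conditions with a bounded number of residuals at each length, which include the prefix-independent ones. For such a condition, a step counter and a finite chromatic memory suffice for both players, in arenas of any cardinality and branching, if and only if it is recognized by a time-dependent parity automaton with boundedly many states at each step and possibly *infinitely many priorities*. No definability assumption is needed. Over finitely many colors, we deduce a game-theoretic characterization of the ω-regular languages with advice. Still over finitely many colors, the step counter yields nothing beyond ω-regularity among the conditions that have finitely many residuals and are either $\mathbf\Delta^0_3$ or have a neutral color. It does yield new conditions in general, including prefix-independent ones over two colors.

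## 1 Introduction

**Games on graphs.** Two players, $\mathcal P_1$ and $\mathcal P_2$, move a token forever along the colored edges of a possibly infinite graph, called an *arena*. The first player wins if the resulting sequence of colors lies in a set $W$, the *winning condition*. In reactive synthesis, a winning strategy is a controller, and one wants it to store as little as possible about the past.

**Strategy complexity.** A memory is *chromatic* if its updates read only colors. Bouyer, Randour and Vandenhove [BRV23] showed that $W$ is ω-regular if and only if a finite chromatic memory lets both players play optimally in all arenas. Moreover, a sufficient memory that also determines the winning continuations of the word read so far can be turned into a parity automaton for $W$. This extends a theorem of Colcombet and Niwiński [CN06] on memoryless strategies.

**Step counters.** Beyond ω-regularity, some player therefore needs infinite memory. The simplest infinite memory is a *step counter*, or *clock*. It tells a player how many moves have been made, and nothing about what they were. Strategies using a clock and finite memory have been studied for several particular families of conditions [KMST19, BIPTV24]. We ask the general question: *which class replaces the ω-regular languages when both players have a clock?*

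The method of [CN06, BRV23] does not apply. It compares the cycles of the memory using one-player arenas. A memory that contains a clock has no cycles, and in one-player arenas a clock suffices for every prefix-independent condition (Section 6.3).

**Infinitely many priorities.** Grädel and Walukiewicz [GW06] proved that the min-parity condition with priorities in $\mathbb N$ is memoryless-determined when the priorities label vertices. This fails when they label edges, as discussed in [CN06, BRV23]. A clock removes the difference: subdivide each edge, and give priority $t$ to the original vertex visited at time $t$. So a clock makes infinitely many priorities available, and it lets them depend on time. We show that, for conditions with boundedly many residuals at each length, time dependence and infinitely many priorities are all that it adds.

**Contributions.** All results concern chromatic memory and, unless stated otherwise, arenas of arbitrary cardinality and branching.

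- Let $W$ have boundedly many residuals at each length. A clock and finite memory suffice for both players if and only if $W$ is recognized by a *clocked parity automaton* of finite width (Theorem 3.4). We do not assume that $W$ is Borel. It follows that $W$ is the union of a $\mathbf\Sigma^0_3$ set and a $\mathbf\Pi^0_3$ set.
- Let $W$ be insensitive to changes of finitely many letters. A clock alone suffices for both players if and only if $W$ or its complement is a min-parity condition with time-dependent priorities in $\mathbb N$ (Corollary 3.5).
- Over finitely many colors, we characterize ω-regularity *with advice*. We also show that the clock can be eliminated if $W$ has finitely many residuals and is either $\mathbf\Delta^0_3$ or has a neutral color (Theorem 3.6). Example 3.2 shows that it cannot always be eliminated.

**Related works.** Besides [CN06, BRV23], the closest result is in [GW06], which also identifies the min-parity conditions as the only *Muller* conditions that are memoryless-determined on all vertex-labeled arenas. Berthon and Le Roux [BL26] give a one-to-two-player lift for vertex-labeled arenas. Bose et al. [BIPTV24] give sufficient conditions for step-counter strategies in finitely branching arenas, and lower bounds for mean-payoff and total-payoff conditions. Their finite memories may read edges, so they are more general than ours. The memory requirements of one player are characterized through universal graphs in [Ohl23, CO23]. We know of no earlier description of the conditions for which a clock suffices for both players.

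For finite words, regularity with advice is equivalent to having boundedly many residuals at each length [KRSZ12, FP17]. Theorem 3.6 says what must be added for infinite words.

Several of our tools have known ancestors. Lemmas 4.3 and 4.4 offer a player unnecessary choices and read structure off a memoryless answer, an idea from Ohlmann's saturation technique [Ohl23]. Here it must be carried out without a neutral color. Proposition 4.5 uses a variant of the Banach–Mazur game. Proposition 4.7 uses a variant of Gruenhage's game [Gru76], whose connection with first countability is classical. Lemma 4.1 is akin to the decomposition of Bratteli diagrams of finite rank [BKMS13]. The forest of Section 5 adapts Zielonka trees [Zie98] and the alternating cycle decomposition [CCF21]. The Ramsey arguments of Section 6.1 are in the style of [KRB08, BKSZ20].

**Structure.** Section 2 gives the definitions and Section 3 the results. Sections 4 and 5 prove the main implication, and Section 6 contains applications. The converse implication and a sharpness example are in the appendices.

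## 2 Preliminaries

We work in ZFC. Let $C$ be a non-empty set of *colors*, of any cardinality. A *condition* is a set $W\subseteq C^\omega$. Infinite words are indexed from $0$.

**Arenas.** An *arena* consists of a set of vertices $S=S_1\uplus S_2$ and a set of edges $E\subseteq S\times C\times S$ in which every vertex has an outgoing edge. Neither its size nor its branching is restricted. Histories are finite paths and plays are infinite paths. A *strategy* of $\mathcal P_i$ selects an outgoing edge after each history ending in $S_i$. A strategy of $\mathcal P_1$ (resp. $\mathcal P_2$) is *winning from* $s$ if every play from $s$ consistent with it has its color sequence in $W$ (resp. outside $W$).

**Clocked skeletons.** A *clocked skeleton* $\mathcal M$ has a set of states $M=\biguplus_{t\in\mathbb N}M_t$, where each layer $M_t$ is finite and $M_0=\{m_{\rm init}\}$. Its update function maps $M_t\times C$ onto $M_{t+1}$. Its *width* is $\sup_t|M_t|$ and its *rank* is $\liminf_t|M_t|$.

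The *clock* is the clocked skeleton of width $1$. A clocked skeleton of finite width is a clock together with a finite chromatic memory whose updates may depend on the time. The product of two clocked skeletons is taken layer by layer, keeping the reachable states.

A *transition* is a pair $e=(m,c)\in M\times C$. Its source is $m$, its target $\operatorname{tgt}(e)$ is the updated state, and its *time* is the $t$ with $m\in M_t$. A *path* is a finite sequence of consecutive transitions, and a *ray* is an infinite one. Both may start at any state. The *run* of a word is the ray that it induces from $m_{\rm init}$.

**Determinacy.** A strategy is *based on* $\mathcal M$ if its choice depends only on the current vertex and on the state of $\mathcal M$ reached by the colors seen so far. A condition is *$\mathcal M$-determined* if, in every arena, the two players have strategies based on $\mathcal M$ such that, from each vertex, one of the two is winning.

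A condition is *clocked-finite-memory determined* if it is $\mathcal M$-determined for some $\mathcal M$ of finite width. As in [BRV23, Section 2], allowing $\mathcal M$ to depend on the arena gives the same notion, since one can take a disjoint union of counterexamples.

**Residuals.** The *residual* of $w\in C^*$ is $w^{-1}W=\{x\mid wx\in W\}$. We say that $W$:

- is *$\mathcal M$-prefix-independent* if words reaching the same state of $\mathcal M$ have the same residual;
- has *bounded residuals* if, for some $k$ and all $t$, the words of length $t$ have at most $k$ residuals;
- is a *tail condition* if this holds with $k=1$;
- is *prefix-independent* if it has only one residual.

A color is *neutral* if inserting finite blocks of it into an infinite word, possibly at infinitely many places, never changes membership in $W$.

**Topology and advice.** Borel classes refer to the product of discrete topologies on $C^\omega$. For finite $C$, a condition is *ω-regular with advice* if it equals $\{x\mid (x,\alpha)\in L\}$ for a finite alphabet $\Gamma$, a word $\alpha\in\Gamma^\omega$ and an ω-regular language $L\subseteq(C\times\Gamma)^\omega$; see, e.g., [Dou18]. We use the standard theory of ω-regular languages as presented in [PP04].

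## 3 Concepts and characterization

**Definition 3.1.** A *clocked parity automaton on top of* $\mathcal M$ is given by a function $p\colon M\times C\to\mathbb N$ and a set $F\subseteq M$ such that $p$ is bounded on the transitions with exactly one endpoint in $F$. It accepts a word with run $e_0e_1\ldots$ if

- $\liminf_t p(e_t)$ is an even integer, or
- $\liminf_t p(e_t)=\infty$ and the run eventually stays in $F$.

A run whose priorities tend to infinity eventually stays inside $F$ or outside $F$, and this decides the winner. If $p$ has finite range, then $F$ is irrelevant and the language is a Boolean combination of $\mathbf\Sigma^0_2$ sets, hence is $\mathbf\Delta^0_3$. In general, the first item defines a $\mathbf\Sigma^0_3$ set and the second a $\mathbf\Pi^0_3$ set.

**Example 3.2.** Let $C=\{0,1\}$, and let $\delta(t)$ be the distance from $t$ to the nearest square. Let $W$ contain the words $c_0c_1\ldots$ such that, for each $d$, only finitely many $t$ satisfy both $c_t=1$ and $\delta(t)\le d$.

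This condition is recognized on top of the clock, with $p(t,0)=t$, $p(t,1)=2\delta(t)+1$ and $F=M$. It is prefix-independent because $|\delta(t+1)-\delta(t)|\le1$. It is not ω-regular: its ultimately periodic words all have finitely many 1s, yet it contains the word with 1s exactly at the positions $n^2+n$.

**Main results.** The following theorem is our main tool.

**Theorem 3.3.** *Let $W$ be a condition and $\mathcal M$ a clocked skeleton.*

1. *If $W$ is recognized by a clocked parity automaton on top of $\mathcal M$, then $W$ is $\mathcal M$-prefix-independent and $\mathcal M$-determined.*
2. *If $\mathcal M$ has finite rank and $W$ is $\mathcal M$-prefix-independent and $\mathcal M$-determined, then $W$ is recognized by a clocked parity automaton on top of $\mathcal M$. If $W$ is moreover $\mathbf\Delta^0_3$, finitely many priorities suffice.*

The first item follows from [GW06] by a standard argument, given in Appendix A. The second is proved in Sections 4 and 5.

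**Theorem 3.4 (Characterization).** *A condition is recognized by a clocked parity automaton of finite width if and only if it has bounded residuals and is clocked-finite-memory determined. In that case, finitely many priorities suffice if and only if the condition is $\mathbf\Delta^0_3$.*

*Proof.* The left-to-right implication is Theorem 3.3(1). Conversely, let $W$ have bounded residuals and be $\mathcal M$-determined, with $\mathcal M$ of finite width. The pairs $(|w|,w^{-1}W)$ form a clocked skeleton of finite width. Its product $\mathcal M'$ with $\mathcal M$ has finite width, and $W$ is $\mathcal M'$-prefix-independent and $\mathcal M'$-determined. Apply Theorem 3.3(2). The last claim follows from that item and the remark after Definition 3.1. ∎

**Step counters alone.** For the clock, we obtain a time-dependent counterpart of [CN06].

**Corollary 3.5.** *Let $W$ be a tail condition and $\mathcal M$ the clock. Then $W$ is $\mathcal M$-determined if and only if there are functions $p_t\colon C\to\mathbb N$ such that $W$ or its complement equals*
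$$\{c_0c_1\ldots\mid \liminf\nolimits_t p_t(c_t)\text{ is even or infinite}\}.$$

*Proof.* On top of the clock, $F$ is a set of times. If $F$ is cofinite, the language has the displayed form. The same holds if $F$ is neither finite nor cofinite, since every run then has a finite $\liminf$. If $F$ is finite, the complement has the displayed form for the priorities $p+1$. Conversely, the displayed set is recognized with $F=M$, and $\mathcal M$-determinacy is invariant under complement. Both directions now follow from Theorem 3.3. ∎

**Finitely many colors.**

**Theorem 3.6.** *Let $C$ be finite and $W\subseteq C^\omega$.*

1. *$W$ is ω-regular with advice if and only if it is $\mathbf\Delta^0_3$, has bounded residuals and is clocked-finite-memory determined.*
2. *Suppose that $W$ has finitely many residuals, and that it is $\mathbf\Delta^0_3$ or has a neutral color. Then $W$ is clocked-finite-memory determined if and only if it is ω-regular.*

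This is proved in Section 6.1.

**Role of the hypotheses.** Two features of the results of [BRV23] are lost with a clock. Determinacy no longer bounds the number of residuals (Section 6.2), and one-player arenas no longer suffice as tests (Section 6.3). The finite-rank hypothesis cannot be replaced by any bound on $|M_t|$ that tends to infinity (Appendix B).

## 4 Two properties of determinacy with a clocked skeleton

In Sections 4 and 5, $\mathcal M$ has finite rank $K$, and $W$ is $\mathcal M$-prefix-independent and $\mathcal M$-determined. These assumptions are symmetric in the players, so each statement also holds with the players exchanged.

A ray from $m$ with color sequence $x$ is *winning* if $wx\in W$ for the words $w$ that reach $m$, and *losing* otherwise. A ray has the same status as its tails. A set of transitions is *bounded* if the times of its elements are bounded. For a set $D$ of transitions, the *states of $D$* are their sources and targets, and a path or ray *of $D$* uses only transitions of $D$.

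**Components.** The following notion replaces strongly connected components.

A *component* is a non-empty set $G$ of transitions such that each state of $G$ has an outgoing transition in $G$ and can reach, within $G$, all sufficiently late states of $G$. A *decomposition* of a set $D$ of transitions is a family of components contained in $D$, pairwise without common states, such that every ray of $D$ has a tail in one of them.

Infinitely many layers have at most $K$ states. Hence, among any $K+1$ rays, two share infinitely many states. In particular, a family of components that pairwise share no state has at most $K$ members.

**Lemma 4.1.** *Every set $D$ of transitions has a decomposition.*

*Proof.* Reachability is meant within $D$. For rays $x,y$ of $D$, write $x\to y$ if every state of $x$ can reach a state of $y$. This is a preorder. Rays sharing infinitely many states are equivalent, so there are at most $K$ classes.

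Choose representatives $x_1,\dots,x_k$. After replacing them by tails, we may assume that the first state $r_i$ of $x_i$ can reach $x_j$ only if $x_i\to x_j$. Let $G_i$ consist of the transitions lying on some path of $D$ from $r_i$ to a state of $x_i$.

A common state of $G_i$ and $G_j$ gives $x_i\to x_j\to x_i$, so $i=j$. Every ray equivalent to $x_i$ has a tail in $G_i$. Every state of $G_i$ has an outgoing transition in $G_i$.

Finally, let $m$ be a state of $G_i$, and suppose that arbitrarily late states of $G_i$ are unreachable from $m$ in $G_i$. Each of them ends a path of $G_i$ from $r_i$, all of whose states are unreachable too. The layers are finite, so König's lemma gives a ray $y$ of $G_i$ made of unreachable states. By the previous paragraph, $y$ is equivalent to $x_i$. Thus $m$ reaches $x_i$ and then $y$. This path extends to a path from $r_i$ to $x_i$, so it lies in $G_i$, a contradiction. ∎

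**Decisive sets.** Let $G$ be a component. A set $B\subseteq G$ is *decisive for $\mathcal P_1$ in $G$* if every ray of $G$ that uses infinitely many transitions of $B$ is winning. The definition for $\mathcal P_2$ has "losing" instead.

The decisive sets of a player include the bounded sets and are closed under subsets and finite unions. If $B$ is decisive in $G$ and $H\subseteq G$ is a component, then $B\cap H$ is decisive in $H$ for the same player. The players cannot both have an unbounded decisive set in $G$, since some ray of $G$ would meet both sets infinitely often.

**Games over the skeleton.** An *$\mathcal M$-arena* is a game graph without dead ends in which each position $s$ is attached to a state $\mu(s)$ of $\mathcal M$. Each move from $s$ to $s'$ is labeled by a non-empty path from $\mu(s)$ to $\mu(s')$. A play thus produces a ray, which decides the winner.

**Lemma 4.2.** *In every $\mathcal M$-arena, the players have memoryless strategies such that, from each position, one of the two is winning.*

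*Proof.* Replace each move by a chain of edges carrying its colors. For each position $s$, add a fresh chain that leads to $s$ and spells a word reaching $\mu(s)$. Apply $\mathcal M$-determinacy to this arena. On every history from the start of an added chain to a position $s'$, the memory state is $\mu(s')$. The two strategies therefore induce memoryless strategies as required. ∎

In particular, a player has one memoryless strategy that wins from all positions from which this player can win at all.

**From paths to transitions.** A ray *repeats* a set $\Pi$ of non-empty paths if it contains members of $\Pi$ that start arbitrarily late. The next lemma says that if repeating certain paths guarantees a win, then one transition from each path already does.

**Lemma 4.3.** *Let $G$ be a component and $\Pi$ a set of non-empty paths of $G$. If every ray of $G$ that repeats $\Pi$ is winning, then some set decisive for $\mathcal P_1$ in $G$ contains a transition of every path of $\Pi$.*

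*Proof.* If the starting times in $\Pi$ are bounded, take the set of first transitions. Assume that they are not.

An *exit* at a state $m$ of $G$ is a pair $(f,r)$, where $f\in G$ has source $m$ and $r\in\mathbb N$ is called its *budget*. For $\pi=e_1\ldots e_k\in\Pi$ and $1\le i\le k$, a *plan for $(\pi,i)$* is a tuple $(\pi;o_i,\dots,o_k)$ in which $o_j$ is an exit at $\operatorname{tgt}(e_j)$. We define an $\mathcal M$-arena.

- $\mathcal P_1$ owns the plans. The plan above is attached to $\operatorname{tgt}(e_i)$. Writing $o_i=(f,r)$, she may *leave*, playing $f$ to $\langle\operatorname{tgt}(f),r\rangle$. If $i<k$, she may instead *continue*, playing $e_{i+1}$ to $(\pi;o_{i+1},\dots,o_k)$.
- $\mathcal P_2$ owns the positions $\langle m,r\rangle$, for $m$ a state of $G$ and $r\in\mathbb N$. He plays a non-empty path of $G$ to a plan $(\pi;o_i,\dots,o_k)$. The move is *honest* if $i=1$ and the path ends with $e_1$. Honest moves are always allowed. Other moves are allowed only if the budget of $o_i$ is less than $r$.

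Since $G$ is a component, an honest move is always available. Player $\mathcal P_1$ wins from every $\langle m,r\rangle$ as follows. After an honest move she completes $\pi$, and after any other move she leaves at once. The latter decreases the budget, so infinitely many moves are honest and the ray repeats $\Pi$. Let $\sigma$ be a memoryless strategy winning from all these positions.

Fix $\pi=e_1\ldots e_k$. Call $i$ *free* if every exit at $\operatorname{tgt}(e_i)$ is the first exit of some plan for $(\pi,i)$ at which $\sigma$ leaves. The index $k$ is free. Let $i$ be the least free index, and put $e(\pi)=e_i$.

We claim that there is $R(\pi)\in\mathbb N$ with the following property. Let $v$ be a non-empty path of $G$ from a state $m$ to the source of $e(\pi)$, and let $(f,r')$ be any exit at $\operatorname{tgt}(e(\pi))$. Then, against $\sigma$, player $\mathcal P_2$ can go from $\langle m,R(\pi)\rangle$ to $\langle\operatorname{tgt}(f),r'\rangle$ while producing $v\,e(\pi)f$.

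To see this, choose a plan $(\pi;o_i,\dots,o_k)$ with $o_i=(f,r')$ at which $\sigma$ leaves.

- If $i=1$, he reaches this plan by the honest move $ve_1$. We take $R(\pi)=0$.
- If $i>1$, then $i-1$ is not free. So there is an exit $o$, depending only on $\pi$, such that $\sigma$ continues at every plan for $(\pi,i-1)$ that begins with $o$. Take $R(\pi)$ greater than the budget of $o$. He plays $v$ to $(\pi;o,o_i,\dots,o_k)$, where $\sigma$ continues once and then leaves.

Let $B=\{e(\pi)\mid\pi\in\Pi\}$. A ray of $G$ that meets $B$ infinitely often can be written $v_0e(\pi_0)f_0v_1e(\pi_1)f_1\ldots$ with all $v_j$ non-empty. Starting with budget $R(\pi_0)$ and choosing $r'=R(\pi_{j+1})$ at stage $j$, player $\mathcal P_2$ produces this ray against $\sigma$. It is therefore winning. ∎

**Staying at one level.** The second lemma applies when $\mathcal P_1$ wins by performing tasks of increasing levels. It shows that repeating the tasks of a single level is enough.

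**Lemma 4.4.** *Let $G_0\supseteq G_1\supseteq\cdots$ be components, and let $x$ be a losing ray with a tail in each of them. For $n<n'$, let $\Pi_{n,n'}$ be a set of non-empty paths of $G_n$ whose last transition lies in both $x$ and $G_{n'}$.*

*Assume that a ray $v_0\pi_0v_1\pi_1\ldots$ is winning whenever, for some $n_0<n_1<\cdots$, each $v_j$ is a non-empty path of $G_{n_j}$ and $\pi_j\in\Pi_{n_j,n_{j+1}}$. Then there are $n$ and $\theta\colon\mathbb N\to\mathbb N$ such that every ray of $G_n$ that repeats*
$$\Pi=\bigcup_{n'>n}\{\pi\in\Pi_{n,n'}\mid\text{the last transition of }\pi\text{ has time at least }\theta(n')\}$$
*is winning.*

*Proof.* If the starting times in $\bigcup_{n'}\Pi_{n,n'}$ are bounded for some $n$, the conclusion is vacuous for that $n$. Otherwise, the following $\mathcal M$-arena has no dead ends.

Player $\mathcal P_2$ owns positions $\mathsf{low}(m,n)$ and $\mathsf{high}(m,n)$, for $m$ a state of $G_n$. Player $\mathcal P_1$ owns positions $[f,n,n']$, attached to the source of $f$, where $n<n'$ and $f$ lies in $x$ and $G_{n'}$.

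- At $\mathsf{low}(m,n)$, he chooses a path $v\pi$ from $m$, with $v$ a non-empty path of $G_n$ and $\pi\in\Pi_{n,n'}$. He plays all of it except its last transition $f$, and moves to $[f,n,n']$.
- At $\mathsf{high}(m,n)$, he plays a non-empty path of $G_n$ to a position $[f,n,n']$ of his choice.
- At $[f,n,n']$, she plays $f$ and moves to $\mathsf{low}(\operatorname{tgt}(f),n)$ or to $\mathsf{high}(\operatorname{tgt}(f),n')$.

If $\mathcal P_1$ makes low and high positions alternate, a tail of the resulting ray has the form in the assumption. So she has a memoryless strategy $\sigma$ that wins from all positions of $\mathcal P_2$.

Suppose that for every $n$ there is $n'>n$ such that $\sigma$ chooses $\mathsf{high}$ at $[f,n,n']$ for infinitely many $f$. Consider a position $\mathsf{high}(m,n)$ such that $m$ is on $x$ and the rest of $x$ lies in $G_n$. Player $\mathcal P_2$ can follow $x$ up to such an $f$, chosen so late that the rest of $x$ lies in $G_{n'}$. Iterating, he produces a tail of $x$ against $\sigma$. This is impossible, as $x$ is losing.

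Hence there are $n$ and $\theta$ such that, for all $n'>n$, the strategy $\sigma$ chooses $\mathsf{low}$ at $[f,n,n']$ whenever $f$ has time at least $\theta(n')$. A ray of $G_n$ that repeats $\Pi$ can be written $v_0\pi_0v_1\pi_1\ldots$ with $v_j$ non-empty and $\pi_j\in\Pi$. Player $\mathcal P_2$ can produce it against $\sigma$, returning to a position $\mathsf{low}(\cdot,n)$ after each $\pi_j$. So it is winning. ∎

**First property: a single winner at the limit.** A sequence of components $G_0\supseteq G_1\supseteq\cdots$ is *exhaustive* if, for every $n$ and every set $B$ decisive in $G_n$ for either player, some $B\cap G_\ell$ is bounded. The next proposition is the reason why priorities beyond $\mathbb N$ are never needed.

**Proposition 4.5.** *If $(G_n)$ is exhaustive, then the rays that have a tail in every $G_n$ are all winning or all losing.*

*Proof.* Suppose that both kinds exist. Consider the $\mathcal M$-arena with positions $(i,m,n)$, owned by $\mathcal P_i$, where $m$ is a state of $G_n$. A move follows a non-empty path of $G_n$ to a position $(3-i,m',n')$ with $n'>n$.

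By Lemma 4.2 and symmetry, we may assume that a memoryless strategy $\sigma$ of $\mathcal P_1$ wins from some position. It then wins from some $(2,m^*,n^*)$, and so from all successors of that position. Call these successors *good*. They include $(1,m,\ell)$ for all $\ell>n^*$ and all sufficiently late states $m$ of $G_\ell$.

Let $x$ be a losing ray with a tail in every $G_n$. Let $\Pi_{n,n'}$ consist of the paths $\rho\rho'$ such that

- $\sigma$ plays $\rho$ from a good position $(1,m,\ell)$ with $\ell>n$ to a position $(2,m',n')$, and
- $\rho'$ is a path of $G_{n'}$ that ends with a transition of $x$.

Take a ray $v_0\pi_0v_1\pi_1\ldots$ as in Lemma 4.4, with $\pi_j=\rho_j\rho'_j$. Each $\rho'_jv_{j+1}$ is a legal move of $\mathcal P_2$ to the position from which $\sigma$ plays $\rho_{j+1}$. After $v_0$, the ray is thus a play consistent with $\sigma$ from a good position, and it is winning.

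Lemma 4.4 gives $n$, $\theta$ and $\Pi$. Lemma 4.3 then gives a set $B$, decisive in $G_n$, that meets every path of $\Pi$.

Let $\ell>\max(n,n^*)$. From every sufficiently late state of $G_\ell$ starts a path of $\Pi$ that lies entirely in $G_\ell$: take the move $\rho$ of $\sigma$, and let $\rho'$ join $x$ and follow it long enough. So $B\cap G_\ell$ is unbounded for all large $\ell$, hence for all $\ell$. This contradicts exhaustiveness. ∎

**Corollary 4.6.** *In every component $G$, exactly one player has an unbounded decisive set.*

*Proof.* We have seen that at most one does. If neither does, the constant sequence $G_n=G$ is exhaustive. Then all rays of $G$ have the same status, so $G$ itself is an unbounded decisive set, a contradiction. ∎

We call this player the *owner* of $G$.

**Second property: countable generation.**

**Proposition 4.7.** *For every component $G$ and each player, there are sets $B_0\subseteq B_1\subseteq\cdots$, decisive for this player in $G$, such that every set decisive for this player in $G$ is contained in some $B_n$.*

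*Proof.* Here "decisive" means decisive for $\mathcal P_1$. It suffices to find countably many decisive sets such that every decisive set is contained in one of them up to a bounded set. One then takes finite unions and adds all transitions of $G$ up to time $n$.

*Step 1: a reduction.* Call a component $H$ *coherent* if, for every $B$ decisive in $H$, the losing rays of $H$, if any, all have a tail in one component contained in $H\setminus B$.

Choose a set $B^*$ decisive in $G$ and a decomposition $H_1,\dots,H_k$ of $G\setminus B^*$ that together maximize the number of $H_j$ containing a losing ray. This number is at most $K$. Let $O=G\setminus\bigcup_jH_j$. Every losing ray of $G$ has a tail in some $H_j$. Consequently, $B\subseteq G$ is decisive in $G$ if and only if each $B\cap H_j$ is decisive in $H_j$.

Each $H_j$ is coherent. Indeed, if $B$ is decisive in $H_j$, then $B\cup O$ is decisive in $G$. Replacing $H_j$ by a decomposition of $H_j\setminus B$ gives a decomposition of $G\setminus(B\cup O)$. By maximality, at most one of the new components contains a losing ray.

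If $(B^j_n)_n$ is a suitable sequence for each $H_j$, then the sets $O\cup\bigcup_jB^j_n$ are suitable for $G$. We may therefore assume that $G$ is coherent. We may also assume that $G$ has a losing ray $x$, since otherwise $G$ itself is decisive.

*Step 2: a game.* Consider the following $\mathcal M$-arena.

- At $\langle m\rangle$, for $m$ a state of $G$, player $\mathcal P_2$ chooses a transition $f\in G$ and a decisive set $B$. He plays a non-empty path of $G$ to the source of $f$ and moves to $[f,B]$.
- At $[f,B]$, player $\mathcal P_1$ chooses $e\in G\setminus B$ whose source is reachable from $\operatorname{tgt}(f)$ in $G$. She plays $f$ and moves to $\langle\operatorname{tgt}(f),e\rangle$. Every late enough transition of $x$ is a legal choice.
- At $\langle m,e\rangle$, player $\mathcal P_2$ plays a path of $G$ ending with $e$ and moves to $\langle\operatorname{tgt}(e)\rangle$.

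Take the two strategies of Lemma 4.2. Let $Z$ be the set of states $m$ such that the strategy of $\mathcal P_2$ wins from $\langle m\rangle$, and let $B_m$ be the set that it chooses there.

Suppose that $Z\neq\emptyset$, and let $B$ be decisive. A play that starts in $Z$ and follows this strategy visits $\langle m\rangle$ only for $m\in Z$. If $B\setminus B_m$ were unbounded for all $m\in Z$, then $\mathcal P_1$ could always choose $e\in B$ and would win such a play. So the countable family $(B_m)_{m\in Z}$ is as required.

*Step 3: $Z$ is not empty.* Otherwise, a memoryless strategy $\sigma$ of $\mathcal P_1$ wins from every $\langle m\rangle$. Write $x=f_0f_1\ldots$, and let $T_j$ be the set of transitions that $\sigma$ chooses at the positions $[f_j,B]$, as $B$ varies. The set $T_j$ is not decisive, since $\sigma$ would have to answer $[f_j,T_j]$ outside $T_j$. So some losing ray $x_j$ of $G$ meets $T_j$ infinitely often.

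On the other hand, a ray $y$ of $G$ that meets $x$ and every $T_j$ infinitely often is winning. Indeed, $\mathcal P_2$ can produce it against $\sigma$. He follows $y$ up to some $f_j$, picks a later transition $e\in T_j$ of $y$, and names a set $B$ to which $\sigma$ answers $e$. He then follows $y$ through $e$ and starts again.

We can therefore apply Lemma 4.4 with $G_n=G$. We let $\Pi_{n,n+1}$ be the set of paths of $G$ that meet each of $T_0,\dots,T_n$ and end with a transition of $x$, and we let the other $\Pi_{n,n'}$ be empty. With Lemma 4.3, we obtain $n$ and a decisive set $B$ that meets every path of $\Pi_{n,n+1}$ ending late enough.

By coherence, $x,x_0,\dots,x_n$ have tails in one component $H\subseteq G\setminus B$. This component contains unbounded parts of $T_0,\dots,T_n$ and of $x$. It thus contains paths of $\Pi_{n,n+1}$ that end arbitrarily late. They avoid $B$, a contradiction. ∎

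## 5 From the two properties to a clocked parity automaton

We now prove Theorem 3.3(2). We repeatedly remove a decisive set and decompose what remains. Proposition 4.7 lets us exhaust the decisive sets in $\omega$ steps, and Proposition 4.5 handles the rays that survive all the steps.

**A forest of components.** For each component $G$, fix a sequence $(B^G_n)_n$ given by Proposition 4.7 for its owner. The roots of the forest, at depth $0$, form a decomposition of $M\times C$.

Let $G$ be a node of depth $n$, on the branch $G_0,\dots,G_n=G$. If all rays of $G$ have the same status, put $B(G)=G$. Otherwise, put
$$B(G)=G\cap\bigcup\{B_n^{G_j}\mid j\le n,\ G_j\text{ has the same owner as }G\}.$$
In both cases, $B(G)$ is decisive in $G$ for its owner. The children of $G$ form a decomposition of $G\setminus B(G)$.

**Lemma 5.1.** *Every infinite branch is exhaustive.*

*Proof.* Let $B$ be decisive in $G_n$ for a player $\mathcal P$. If $\mathcal P$ does not own $G_n$, then $B$ is bounded. Otherwise, $B\subseteq B^{G_n}_\ell$ for some $\ell\ge n$. If $\mathcal P$ does not own $G_\ell$, then $B\cap G_\ell$ is bounded. If $\mathcal P$ does, then $B\cap G_\ell\subseteq B(G_\ell)$, so $B\cap G_{\ell+1}=\emptyset$. ∎

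Call an infinite branch *winning* if all rays with a tail in each of its nodes are winning. By Proposition 4.5, on any other infinite branch all such rays are losing.

Incomparable nodes share no state, so the forest has at most $K$ maximal branches. Fix $N$ such that all finite maximal branches end before depth $N$, and distinct infinite branches have distinct nodes at depth $N$. Every node of depth at least $N$ has exactly one child.

**Parity automaton on top of $\mathcal M$.** Give a node of depth $d$ the priority $2d$ if $\mathcal P_1$ owns it, and $2d+1$ otherwise. For a transition $e$ of time $t$, let $p(e)$ be the priority of the deepest node of depth at most $t$ that contains $e$. If no node contains $e$, let $p(e)=0$.

Let $F$ consist of the states of the depth-$N$ nodes that lie on winning branches. A transition with exactly one endpoint in $F$ lies in no node of depth $N$, so its priority is at most $2N$. Thus $(p,F)$ satisfies Definition 3.1.

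**Lemma 5.2.** *This automaton recognizes $W$.*

*Proof.* Let $y$ be a ray. The nodes that contain a tail of $y$ form a non-empty initial part of a branch.

Suppose that this part has a last node $G$. Then $y$ meets $B(G)$ infinitely often, as it would otherwise have a tail in a child. So $y$ is won by the owner of $G$. All late transitions of $y$ have priority at least that of $G$, with equality for those in $B(G)$. The $\liminf$ is therefore the priority of $G$, which is even exactly when $y$ is winning.

Suppose that this part is an infinite branch. Then the priorities along $y$ tend to infinity. Moreover, $y$ eventually stays in $F$ if and only if the branch is winning, that is, if and only if $y$ is winning. ∎

If there is no infinite branch, then $p$ has finite range. The following lemma thus completes the proof of Theorem 3.3(2).

**Lemma 5.3.** *If the forest has an infinite branch, then $W$ is not $\mathbf\Delta^0_3$.*

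*Proof.* By symmetry, assume that the branch $(G_n)$ is winning. Then $\mathcal P_2$ owns infinitely many of its nodes. Otherwise, take $n\ge N$ such that $\mathcal P_1$ owns $G_n$ and all its descendants. By the two cases in the proof of Lemma 5.2, all rays of $G_n$ are winning. So $B(G_n)=G_n$ and $G_n$ has no child, a contradiction.

Let $H_0\supseteq H_1\supseteq\cdots$ be the nodes of the branch owned by $\mathcal P_2$, and let $D_j$ be an unbounded set decisive for him in $H_j$. Given $z\in\mathbb N^\omega$, build a run as follows. Start with a fixed path from $m_{\rm init}$ to a state of $H_0$, and put $z_{-1}=0$. At stage $k$, append a path of $H_{\min(z_{k-1},z_k)}$ that ends with a transition of $D_{z_k}$ and depends only on $z_0,\dots,z_k$.

If $z_k\to\infty$, the run has a tail in every $G_n$, so it is winning. If $\liminf_k z_k=j$ is finite, it has a tail in $H_j$ and meets $D_j$ infinitely often, so it is losing. We have continuously reduced $\{z\mid z_k\to\infty\}$ to $W$. That set is $\mathbf\Pi^0_3$-complete [Kec95, Section 23.A], so $W$ is not $\mathbf\Sigma^0_3$. ∎

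## 6 Applications

### 6.1 Advice and elimination of the clock

In this subsection $C$ is finite, and we prove Theorem 3.6.

**Advice.** Consider a clocked parity automaton of width $k$ with finitely many priorities, and name the states of each layer by elements of $\{1,\dots,k\}$. The transitions and priorities at time $t$ are described by one of finitely many tables, and the sequence of tables can serve as advice. Conversely, fixing the advice in a deterministic min-parity automaton over $C\times\Gamma$ gives such a clocked automaton. Hence Theorem 3.6(1) follows from Theorem 3.4.

For Theorem 3.6(2), an ω-regular condition is clocked-finite-memory determined by item (1). The converse follows from item (1) and Proposition 6.1 in the $\mathbf\Delta^0_3$ case. It follows from Theorem 3.4 and Proposition 6.2 when there is a neutral color.

**Proposition 6.1.** *If $W$ is ω-regular with advice and has finitely many residuals, then it is ω-regular.*

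*Proof.* Take a deterministic min-parity automaton over $C\times\Gamma$, with initial state $q_0$, that recognizes $W$ with advice $\alpha$. By a product construction, we may assume that each state $q$ carries a residual $\rho(q)$, that $\rho(q_0)=W$, and that reading $(w,u)$ from $q$ leads to a state carrying $w^{-1}\rho(q)$.

Let $L(q,\beta)$ be the language accepted from $q$ with advice $\beta$. For a set $P$ of states and $u\in\Gamma^*$, let $P\cdot u$ be the set of states reached from $P$ by the pairs $(w,u)$ with $|w|=|u|$. Fix a set $P$ that equals $\{q_0\}\cdot u$ for infinitely many prefixes $u$ of $\alpha$. If $\alpha=u\beta$ for such a prefix, then $L(q,\beta)=\rho(q)$ for all $q\in P$. It suffices to show that these $\rho(q)$ are ω-regular, since $W$ is a finite union of sets $w\rho(q)$ with $q\in P$.

*Sound advice.* Let $\mathcal R$ be the set of residuals of the languages $\rho(q)$, for $q\in P$. Call $\beta\in\Gamma^\omega$ *sound* if there are languages $(L_R)_{R\in\mathcal R}$ such that
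$$c^{-1}L_R=L_{c^{-1}R}\quad(c\in C,\ R\in\mathcal R),\qquad L(q,\beta)=L_{\rho(q)}\quad(q\in P).$$
The tails of $\alpha$ considered above are sound, with $L_R=R$.

Write each $R$ as $w_R^{-1}\rho(q_R)$ with $q_R\in P$. The equations force $L_R=w_R^{-1}L(q_R,\beta)$. Soundness is therefore a finite conjunction of equalities $w^{-1}L(q,\beta)=w'^{-1}L(q',\beta)$ with fixed $w,w',q,q'$. Each is expressible in monadic second-order logic, so the sound words form an ω-regular language.

If $u\beta$ is sound and $P\cdot u=P$, then
$$L(q',u\beta)=L(q',\beta)\quad\text{for all }q'\in P.\tag{1}$$
Indeed, $q'$ is reached from some $q\in P$ by a pair $(w,u)$. So $L(q',\beta)=w^{-1}L(q,u\beta)$, which equals $L(q',u\beta)$ by soundness.

*Factorizing the advice.* The *profile* $\varphi(w,u)$ records, for each starting state, the state reached and the least priority seen on reading $(w,u)$. Both $\varphi$ and $\Phi\colon u\mapsto\{\varphi(w,u)\mid |w|=|u|\}$ are morphisms into finite semigroups. Let $h$ be a morphism into a finite semigroup such that the soundness of a product $v_1v_2\ldots$ depends only on the sequence $(h(v_j))_j$.

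By Ramsey's theorem, $\alpha=u_0u_1u_2\ldots$, where $\{q_0\}\cdot u_0\cdots u_i=P$ for all $i$, and all $u_i$ with $i\ge1$ have the same idempotent image under $(h,\Phi)$. Let $U$ be the semigroup generated by $u_1,u_2,\dots$. Then $\Phi$ is constant on $U$, every $u\in U$ satisfies $P\cdot u=P$, and every word of $U^\omega$ is sound. By (1),
$$L(q,(uv)^\omega)=L(q,(vu)^\omega)\qquad(q\in P,\ u,v\in U).\tag{2}$$

*Comparing two blocks.* For profiles $s,s'$, write $s\approx s'$ if $s^\omega$ and $s'^\omega$ are accepted from the same states of $P$. Let $u,v\in U$ and $w\in C^+$ have equal lengths, and suppose that $a=\varphi(w,u)$ and $b=\varphi(w,v)$ are idempotent. We claim that $a\approx b$.

Since $\Phi(u)=\Phi(v)$, there is $w'$ with $\varphi(w',v)=a$. Put $z=\varphi(w',u)$. Three applications of (2) give the following.

| Word | Advice words compared | Conclusion |
|---|---|---|
| $(w'w)^\omega$ | $(uv)^\omega$ and $(vu)^\omega$ | $zb\approx aa=a$ |
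| $(w'ww)^\omega$ | $(uvv)^\omega$ and $(vuv)^\omega$ | $zb=zbb\approx aab=ab$ |
| $(ww)^\omega$ | $(uv)^\omega$ and $(vu)^\omega$ | $ab\approx ba$ |

The first two lines give $a\approx ab$, and symmetrically $b\approx ba$. The third line then proves the claim.

*Making the advice periodic.* Put $u=u_1$. Infinitely many of the lengths $|u_0\cdots u_i|$ agree modulo $|u|$. So $\alpha$ has a tail $\beta=v_1v_2\ldots$ with $v_j\in U$ and $|v_j|=k_j|u|$, such that $L(q,\beta)=\rho(q)$ for all $q\in P$.

Let $q\in P$ and $x=w_1w_2\ldots\in C^\omega$, with $|w_j|=|v_j|$. After grouping blocks by Ramsey's theorem, we may assume that $(\varphi(w_j,u^{k_j}),\varphi(w_j,v_j))$ is the same pair of idempotents $(a,b)$ for all $j\ge2$. Reading $(w_1,u^{k_1})$ and $(w_1,v_1)$ from $q$ leads to states $q_1,q_2\in P$ that carry the same residual.

Now $x\in L(q,u^\omega)$ if and only if $a^\omega$ is accepted from $q_1$. By the claim, this holds if and only if $b^\omega$ is accepted from $q_1$. Since $v_2^\omega$ is sound, we may replace $q_1$ by $q_2$, and the statement becomes $x\in L(q,\beta)$. Hence $\rho(q)=L(q,u^\omega)$, which is ω-regular. ∎

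**Proposition 6.2.** *If $W$ has a neutral color $\bot$ and is recognized by a clocked parity automaton of finite width, then it is ω-regular.*

*Proof.* Name the states of each layer as above. For $s<t$, $q\in M_s$ and $c\in C$, let $\delta_{s,t}(q,c)$ be the state reached from $q$ by $c\bot^{t-s-1}$, and let $p_{s,t}(q,c)$ be the least priority on this path.

Repeated use of Ramsey's theorem and a diagonal argument give times $t_0<t_1<\cdots$ with two properties. First, in terms of names, $M_{t_i}$, $F\cap M_{t_i}$ and $\delta_{t_i,t_j}$ do not depend on $i<j$. Second, for each $n$, the function $\min(p_{t_i,t_j},n)$ does not depend on $i,j$ with $n\le i<j$. Thus $p_{t_i,t_{i+1}}(q,c)$ converges to some $p^*(q,c)\in\mathbb N\cup\{\infty\}$.

Given $x=c_0c_1\ldots$, put $c_i$ at time $t_i$ and $\bot$ everywhere else. This preserves membership in $W$. The run of the padded word, sampled at the times $t_i$, is the run of a fixed finite automaton on $x$. The $\liminf$ of the priorities is the minimum of $p^*$ over the transitions that this finite automaton takes infinitely often. If the minimum is infinite, the same transitions tell whether the run eventually stays in $F$. So a finite Muller automaton recognizes $W$. ∎

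### 6.2 Discounted sum

For a finite set $C\subseteq\mathbb R$ and $0<\lambda<1$, let $\mathsf{DS}^{\ge0}_\lambda$ be the set of words with $\sum_t\lambda^tc_t\ge0$.

For $C=\{-1,0,1\}$ and $\lambda=2/3$, this condition has infinitely many residuals [BRV23, Section 6.1]. Prefixing a word with zeros does not change its residual, so the number of residuals at length $t$ tends to infinity. The next proposition thus shows that "bounded residuals" cannot be removed from Theorem 3.4.

**Proposition 6.3.** *For finite $C$, the clock alone suffices for both players for $\mathsf{DS}^{\ge0}_\lambda$ in all arenas.*

*Proof.* Consider triples $(s,t,g)$, where $s$ is a vertex and $g$ is one of the finitely many possible partial sums after $t$ steps. On triples, the game is a reachability game for $\mathcal P_2$, with target $g+\lambda^t\max C/(1-\lambda)<0$. For fixed $(s,t)$, the sums from which $\mathcal P_1$ wins are upward closed.

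At $(s,t)$, player $\mathcal P_1$ takes an edge that stays in her winning region from the least such sum. The edge then does so from all larger sums, so this strategy is optimal.

Player $\mathcal P_2$ plays his attractor move for the greatest sum from which he wins at $(s,t)$. Along a play from his winning region, these greatest sums $g_t$ are defined, with $g_0=0$ and $g_{t+1}\ge g_t+\lambda^tc_t$. If equality always holds, the play follows the attractor strategy and he wins. Otherwise, $g_t$ eventually exceeds the true partial sum by at least some fixed $\varepsilon>0$. As $g_t$ is winning for him, $g_t<-\lambda^t\min C/(1-\lambda)$, so $\limsup_t g_t\le0$. The true sum is then at most $-\varepsilon$. ∎

### 6.3 Other winning conditions

**Lower bounds.** The following conditions are prefix-independent and not ω-regular:

- limit-superior mean payoff at least $0$, over $\{-1,1\}$, which is $\mathbf\Pi^0_2$;
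- finitary Büchi, that is, boundedness of the blocks of 1s over $\{0,1\}$, which is $\mathbf\Sigma^0_2$;
- total payoff tending to $+\infty$, over $\{-1,0,1\}$, for which $0$ is neutral.

By Theorem 3.6(2), each of them has an arena in which some player cannot play optimally with a clock and finite chromatic memory.

**No one-to-two-player lift.** In one-player arenas, the clock suffices for every tail condition. Well-order the plays won by the only player. At vertex $s$ and time $t$, follow the first of these plays that is at $s$ at time $t$. From a winning vertex, the play being followed can only decrease in the order, so it is eventually constant. The actual play differs from it in finitely many steps and is therefore won.

The three conditions above thus show that the lift of [BRV23] fails in the presence of a clock.

## 7 Conclusion

Among conditions with bounded residuals, adding a clock to finite chromatic memory leads from finite parity automata to clocked parity automata of finite width. Infinitely many priorities are necessary exactly when the condition is not $\mathbf\Delta^0_3$.

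Three questions remain open. We have no description of the clocked-finite-memory determined conditions with unbounded residuals, such as discounted sums. We do not treat memories that read edges. Finally, Proposition 4.7 uses uncountable arenas even for two colors, and we do not know whether countable arenas lead to the same class.

## A Proof of the first item of Theorem 3.3

We use the following theorem.

**Theorem ([GW06]).** *Label the vertices of an arbitrary game graph by priorities in $\mathbb N$. Let $\mathcal P_1$ win a play if the $\liminf$ of its priorities is even or infinite. Then, from each vertex, one of the players has a memoryless winning strategy.*

For a prefix-independent condition, the memoryless strategies of a player can be merged into one that wins wherever any of them does. It suffices to well-order them and to follow, at each vertex, the first one that wins there.

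Let $W$ be recognized by $(p,F)$ on top of $\mathcal M$. Acceptance depends only on the tail of the run, so $W$ is $\mathcal M$-prefix-independent. Let $b$ bound $p$ on the transitions with exactly one endpoint in $F$.

Given an arena, we build a vertex-labeled game. It has vertices $(s,m)$, with the same owner as $s$ and with priority $t$ when $m\in M_t$. For each edge $e=(s,c,s')$, it has a vertex $(e,m)$ of priority $p(m,c)$, placed between $(s,m)$ and $(s',\operatorname{tgt}(m,c))$. Let $F'$ contain the vertices whose second coordinate is in $F$. Plays are judged as in Definition 3.1, using $F'$.

The priorities of the vertices $(s,m)$ tend to infinity along every play, so they do not affect the winner. Memoryless strategies in this game give strategies based on $\mathcal M$ in the arena. Moreover, every edge between $F'$ and its complement leaves a vertex of priority at most $b$. We show that all games with this last property are memoryless-determined, by induction on the number of priorities at most $b$ that occur. The induction step is that of [Zie98].

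If no such priority occurs, then $F'$ and its complement are disconnected. Apply the theorem to $F'$ directly, and to the complement after adding $1$ to all priorities and exchanging the players.

Otherwise, let $d$ be the least priority that occurs, $\mathcal P$ the player it favors, and $\mathcal Q$ the opponent. Let $U$ be the set of vertices from which $\mathcal Q$ has a memoryless winning strategy, and $V$ its complement. From $V$, player $\mathcal Q$ cannot move to $U$, and $\mathcal P$ can always stay in $V$.

Let $A$ be the attractor of $\mathcal P$, within $V$, to the vertices of priority $d$. The induction hypothesis applies to the subgame $V\setminus A$. Player $\mathcal P$ can leave this subgame only towards $U$, so a vertex won there by $\mathcal Q$ would belong to $U$. Hence $\mathcal P$ has a memoryless strategy winning on all of this subgame.

Combine it with the attractor strategy on $A$, staying in $V$ at the vertices of priority $d$. A consistent play from $V$ either sees $d$ infinitely often or eventually stays in $V\setminus A$. In both cases $\mathcal P$ wins. ∎

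## B Sharpness of the finite-rank hypothesis

**Proposition B.1.** *Let $C=\{0,1\}$, and let $k\colon\mathbb N\to\mathbb N\setminus\{0\}$ tend to infinity. There is a clocked skeleton $\mathcal M$ with $|M_t|\le k(t)$ for all $t$ that admits $\mathcal M$-prefix-independent, $\mathcal M$-determined conditions of arbitrarily high Borel rank.*

*Proof.* Choose $t_1<t_2<\cdots$ such that $k(t)\ge2^j$ for all $t>t_j$. Let $\mathcal M$ record the time and the colors read at the times $t_j$. For a Borel set $A\subseteq C^\omega$, let
$$W=\{c_0c_1\ldots\mid c_{t_1}c_{t_2}\ldots\in A\}.$$
Then $W$ is $\mathcal M$-prefix-independent, and $A$ reduces continuously to $W$.

Fix an arena and a player. By Martin's theorem, Borel games with arbitrary sets of moves are determined [Kec95, Theorem 20.5]. Let $\tau$ be a strategy of this player that wins from the whole winning region.

We use the standard least-history argument. Well-order the vertices and the edges, and order the histories of each length lexicographically, comparing initial vertices first. Among the histories that start in the winning region, are consistent with $\tau$, end in $s$ and lead $\mathcal M$ to $m$, let $h(s,m)$ be the least, if there is one. At $(s,m)$, play $\tau(h(s,m))$.

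Along a resulting play $e_0e_1\ldots$ from the winning region, the selected histories $h_t$ exist and satisfy $h_{t+1}\le h_te_t$. Their prefixes of any fixed length are therefore eventually constant, and the limit is a play consistent with $\tau$ from the winning region. This limit has the same colors as the actual play at the times $t_j$, because $\mathcal M$ records them. So the actual play is won. ∎
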